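# A Short Proof of a Corrected Convergence Theorem for Split Mixed Equilibrium Problems With Multiple Output Sets and Multi-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nkwuda, Oguntuase, Abass and Aphane stated a strong convergence theorem for a Halpern method in real Hilbert spaces. The method addresses a split mixed equilibrium problem with multiple output sets, together with a fixed point problem for multi-valued strictly pseudo-contractive mappings. The printed statement is false, because it omits four conditions on which its proof relies. They concern a summation index, one weight, the step sizes and demiclosedness. We restore these conditions, in forms no stronger than that proof needs, and show by examples that none can be deleted. We then prove the corrected theorem from one inequality and one weakly convergent subsequence. The proof needs no preliminary bound on the iterates, no properties of the metric projection, and no lemma of Maingé or Saejung–Yotkaew type.

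*2020 Mathematics Subject Classification.* 47H04, 47H09, 47J25.

*Key words and phrases.* Halpern iteration; split mixed equilibrium problem; multi-valued mapping; strict pseudo-contraction; demiclosedness.

## 1. Introduction

Let $H$ be a real Hilbert space and let $K\subseteq H$ be nonempty, closed and convex. Given $F:K\times K\to\mathbb R$ and a proper function $\psi:K\to\mathbb R\cup\{+\infty\}$, the Mixed Equilibrium Problem (MEP) asks for $x\in\operatorname{dom}\psi$ with

$$F(x,y)+\psi(y)-\psi(x)\ge 0,\quad\forall\,y\in K. \tag{1.1}$$

Its solution set is written $MEP(F,\psi)$. The case $\psi=0$ is the equilibrium problem studied by Blum and Oettli [5]. In a split problem, modelled on the feasibility problem of Censor and Elfving [6], a linear image of the solution must solve a second problem. Split equilibrium problems were treated by Kazmi and Rizvi [11], and their mixed version by Onjai-uea and Phuengrattana [15].

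Recently, Nkwuda, Oguntuase, Abass and Aphane [14] allowed several bounded linear operators $A_j:H\to H_j$ and several multi-valued mappings $S_i$. With $A_0=I$ and $(F_0,\psi_0)=(F,\psi)$, their solution set is

$$\Omega=\Big\{p\in\bigcap_{i=1}^m Fix(S_i):\ A_jp\in MEP(F_j,\psi_j)\text{ for }j=0,\dots,N\Big\}. \tag{1.2}$$

Their main result [14, Algorithm 3.1] asserts that an iteration of Halpern type [10] with anchor $u$ converges strongly to $P_\Omega u$, the point of $\Omega$ nearest to $u$.

**Remark 1.1.** That assertion is false as printed. Its proof uses four unstated conditions, called (R1)–(R4) in Section 3, and Examples 3.1–3.4 show that the conclusion can fail when any one is removed. What we prove is the theorem with these conditions restored. Remark 3.2 locates each of them in [14].

The proof in [14] follows the usual plan. One fixes $P_\Omega u$, which presupposes that $\Omega$ is closed and convex. One bounds the iterates by induction. One then handles the non-monotone sequence $\|x_n-P_\Omega u\|$ with a subsequence lemma of Maingé [13] or Saejung and Yotkaew [19].

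General theorems for strongly quasi-nonexpansive sequences, such as that of Aoyama, Kimura and Kohsaka [2] (see also [1]), shorten applications by taking over this work. The closest short argument known to us is that of Khatibzadeh and Mohebbi [12, Theorem 2.3], which still has all three stages. A recent finite-dimensional treatment [3, Section 3.1] also rests on a separate subsequence lemma.

**Questions:**

(1) Can all three stages be avoided, without appeal to a general convergence theorem?

(2) Can strong convergence be secured for the whole class of mappings in [14], with no compactness assumption?

We answer the first question by studying a single number $\lambda$. It is the lower limit of the squared distance to the anchor plus a scaled residual. A direct computation gives

$$\lambda+\limsup_{n\to\infty}\|x_n-p\|^2\le\|u-p\|^2,\quad\forall\,p\in\Omega .$$

A subsequence realizing $\lambda$ is automatically bounded, and it yields a point $w\in\Omega$ with $\|u-w\|^2\le\lambda$. The choice $p=w$ finishes the proof. For the second question, we show that under (R1)–(R3) it suffices to select the points of $S_iu_n$ suitably.

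Several ingredients are borrowed. Keeping the negative term in the expansion of the Halpern step is customary in CAT(0) spaces; see Saejung [18] and [12]. Dividing the residual by the anchoring parameter is a device we recall from work on split problems, for instance Cui, Su and Wang [9], where it accompanies a boundedness step and the projection inequality. The scalar estimate in Step 2 below is the elementary case of Xu's lemma [20]. Our contribution is to combine these so that the argument produces the limit point itself and the three stages are no longer needed.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use the facts that bounded sequences in $H$ have weakly convergent subsequences and that the norm is weakly lower semicontinuous. For weights $t_l\ge0$ with sum $1$, expanding the inner products gives

$$\Big\|\sum_l t_lv_l\Big\|^2=\sum_l t_l\|v_l\|^2-\sum_{l<l'}t_lt_{l'}\|v_l-v_{l'}\|^2. \tag{2.1}$$

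Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with Hausdorff metric $\mathcal H$. For $S:H\to CB(H)$, put $Fix(S)=\{x:x\in Sx\}$. As in [14], $S$ is *$\kappa$-strictly pseudo-contractive*, where $0\le\kappa<1$, if for all $x,y\in H$ and $z\in Sx$ there is $z'\in Sy$ with

$$\mathcal H^2(Sx,Sy)\le\|x-y\|^2+\kappa\|(x-z)-(y-z')\|^2. \tag{2.2}$$

If $Sp=\{p\}$, then taking $y=p$ gives

$$\|z-p\|^2\le\|x-p\|^2+\kappa\|x-z\|^2,\quad\forall\,x\in H,\ z\in Sx. \tag{2.3}$$

We call a pair $(F,\psi)$ as in (1.1) *admissible* if it has the following two properties.

(M) $F(x,y)+F(y,x)\le0$ for all $x,y\in K$.

(E) For all $r>0$ and $a\in H$ there is a point $s=T_ra\in\operatorname{dom}\psi$ with

$$F(s,y)+\psi(y)-\psi(s)+\frac1r\langle y-s,s-a\rangle\ge0,\quad\forall\,y\in K. \tag{2.4}$$

Property (M) is condition (A2) of [14]. Property (E) only says that the resolvents $T_r$ exist, which is needed to write the algorithm down. In [14] it is supplied by the standing assumptions on $F$ and $\psi$, through [17]. Everything else we need about $T_r$ is proved in the next lemma, by the classical monotonicity argument.

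**Lemma 2.1.** *Let $(F,\psi)$ be admissible. Then $T_ra$ is unique, and the following hold.*

(i) *$\langle a-q,a-T_ra\rangle\ge\|a-T_ra\|^2$ for all $q\in MEP(F,\psi)$.*

(ii) *If $a_k\rightharpoonup a$, $a_k-T_{r_k}a_k\to0$ and $\liminf r_k>0$, then $a\in MEP(F,\psi)$.*

*Proof.* Let $s$ and $t$ solve (2.4) for the data $(r,a)$ and $(\rho,b)$, respectively. Test each inequality at the other solution, add, and use (M):

$$\Big\langle s-t,\ \frac{a-s}{r}-\frac{b-t}{\rho}\Big\rangle\ge0. \tag{2.5}$$

For $(\rho,b)=(r,a)$ this forces $s=t$. Comparing (1.1) with (2.4), we see that $q\in MEP(F,\psi)$ exactly when $T_\rho q=q$. The choice $b=t=q$ in (2.5) gives $\langle s-q,a-s\rangle\ge0$, which is (i).

For (ii), apply (2.5) to $s_k=T_{r_k}a_k$ and $t=T_1a$. Since $s_k\rightharpoonup a$ and $(a_k-s_k)/r_k\to0$, the limit is $-\|a-t\|^2\ge0$. Hence $T_1a=a$. □

The second lemma is a variant of Opial's argument [16]. It is used only to verify (R4) in Corollary 3.1.

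**Lemma 2.2.** *Let $S:H\to CB(H)$ be $\kappa$-strictly pseudo-contractive. Suppose that $v_k\rightharpoonup w$, $z_k\in Sv_k$ and $v_k-z_k\to0$. Then $w\in Sw$ in each of the following cases:*

(a) *$\sup_{z\in Sv_k}\|v_k-z\|\to0$;*

(b) *$Sw$ is compact, and (2.2) holds for all $x,y\in H$, $z\in Sx$ and $z'\in Sy$.*

*Proof.* In case (a), take any $q\in Sw$. In case (b), let $q_k$ be a point of $Sw$ nearest to $z_k$, and pass to a subsequence with $q_k\to q\in Sw$. In both cases

$$\|v_k-q\|\le\mathcal H(Sw,Sv_k)+o(1).$$

Apply (2.2) with $x=w$, $z=q$ and $y=v_k$, taking $z'=z_k$ in case (b). In both cases $v_k-z'\to0$. As $\{v_k\}$ is bounded, we obtain

$$\|v_k-q\|^2-\|v_k-w\|^2\le\kappa\|w-q\|^2+o(1).$$

The left side equals $\|w-q\|^2+2\langle v_k-w,w-q\rangle$, which tends to $\|w-q\|^2$. Since $\kappa<1$, it follows that $w=q\in Sw$. □

## 3. Main Result

We first fix the data and the iteration, and then prove convergence.

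**Assumption 3.1.**

(1) For $j=0,\dots,N$, the pair $(F_j,\psi_j)$ is admissible on a nonempty closed convex subset $K_j$ of a real Hilbert space $H_j$, with resolvents $T^j_r$. The operator $A_j:H\to H_j$ is bounded and linear, with $H_0=H$ and $A_0=I$.

(2) For $i=1,\dots,m$, the mapping $S_i:H\to CB(H)$ is $\kappa_i$-strictly pseudo-contractive.

(3) The set $\Omega$ in (1.2) is nonempty, and $S_ip=\{p\}$ for all $p\in\Omega$ and all $i$.

**Algorithm 3.1.** Given $u,x_1\in H$, compute

$$\begin{cases}
u_n=\displaystyle\sum_{j}\theta_{j,n}\big(x_n-\gamma_{j,n}A_j^*(I-T^j_{r_n})A_jx_n\big),\\[2mm]
y_n=\beta_0u_n+\displaystyle\sum_{i=1}^m\beta_iz_n^i,\qquad z_n^i\in S_iu_n,\\[2mm]
x_{n+1}=\alpha_nu+(1-\alpha_n)y_n .
\end{cases}\tag{3.1}$$

All parameters are positive, $\sum_j\theta_{j,n}=\sum_{i=0}^m\beta_i=1$, and

$$\gamma_{j,n}\|A_j\|^2\le1,\qquad \alpha_n<1,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\liminf_{n\to\infty}r_n>0 .$$

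So far nothing beyond the setting of [14] has been assumed. The four restored conditions are as follows.

(R1) The index $j$ in Algorithm 3.1 runs over $0,1,\dots,N$.

(R2) $\beta_0>\max_i\kappa_i$.

(R3) $\alpha_n/(\theta_{j,n}\gamma_{j,n})\to0$ for each $j$. This holds, for instance, if $\inf_n\theta_{j,n}\gamma_{j,n}>0$.

(R4) For each $i$, if $u_n\rightharpoonup w$ and $u_n-z_n^i\to0$ along a subsequence, then $w\in S_iw$.

**Theorem 3.1.** *Under Assumption 3.1 and (R1)–(R4), the set $\Omega$ has a unique point $P_\Omega u$ nearest to $u$, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to it.*

*Proof.* Put $g_{j,n}=(I-T^j_{r_n})A_jx_n$, and define the nonnegative numbers

$$R_n=\sum_{j=0}^N\theta_{j,n}\gamma_{j,n}\|g_{j,n}\|^2+\sum_{i=1}^m\beta_i(\beta_0-\kappa_i)\|u_n-z_n^i\|^2,$$

$$\Phi_n=(1-\alpha_n)\Big(\|y_n-u\|^2+\frac{R_n}{\alpha_n}\Big).$$

Let $\lambda=\liminf_n\Phi_n\in[0,\infty]$.

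**Step 1:** For every $p\in\Omega$,

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|u-p\|^2-\Phi_n\big). \tag{3.2}$$

Lemma 2.1(i) gives $\langle x_n-p,A_j^*g_{j,n}\rangle\ge\|g_{j,n}\|^2$. Since $\gamma_{j,n}\|A_j\|^2\le1$, expanding the square yields

$$\|x_n-\gamma_{j,n}A_j^*g_{j,n}-p\|^2\le\|x_n-p\|^2-\gamma_{j,n}\|g_{j,n}\|^2 .$$

Now apply (2.1) to each line of (3.1), using this bound in the first line and (2.3) in the second:

$$\begin{aligned}
\|u_n-p\|^2&\le\|x_n-p\|^2-\sum_{j=0}^N\theta_{j,n}\gamma_{j,n}\|g_{j,n}\|^2,\\
\|y_n-p\|^2&\le\|u_n-p\|^2+\sum_{i=1}^m\beta_i\kappa_i\|u_n-z_n^i\|^2-\sum_{i=1}^m\beta_0\beta_i\|u_n-z_n^i\|^2,\\
\|x_{n+1}-p\|^2&=\alpha_n\|u-p\|^2+(1-\alpha_n)\|y_n-p\|^2-\alpha_n(1-\alpha_n)\|y_n-u\|^2 .
\end{aligned}$$

The first two lines give $\|y_n-p\|^2\le\|x_n-p\|^2-R_n$. Inserting this in the third gives (3.2).

**Step 2:** For every $p\in\Omega$,

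$$\lambda+\limsup_{n\to\infty}\|x_n-p\|^2\le\|u-p\|^2. \tag{3.3}$$

Fix a real number $c<\lambda$, and choose $n_0$ with $\Phi_n\ge c$ for $n\ge n_0$. Put $b_n=c+\|x_n-p\|^2-\|u-p\|^2$. By (3.2), $b_{n+1}\le(1-\alpha_n)b_n$ for $n\ge n_0$. Hence

$$b_{n+1}\le b_{n_0}\prod_{k=n_0}^n(1-\alpha_k),$$

and the right side tends to $0$ because $\sum\alpha_k=\infty$. Thus $\limsup b_n\le0$, and letting $c\uparrow\lambda$ gives (3.3).

**Step 3:** There is $w\in\Omega$ with $\|u-w\|^2\le\lambda$.

Since $\Omega\ne\emptyset$, (3.3) shows that $\lambda<\infty$. In this step, all limits are taken along a subsequence on which $\Phi_n\to\lambda$. On it, the definition of $\Phi_n$ shows that $\{y_n\}$ is bounded and $R_n=O(\alpha_n)$. We may therefore assume $y_n\rightharpoonup w$. Weak lower semicontinuity gives $\|u-w\|^2\le\lambda$.

From $R_n=O(\alpha_n)$, (R2) and (R3), we get $u_n-z_n^i\to0$ and $g_{j,n}\to0$ for all $i$ and $j$. Hence $y_n-u_n\to0$. Also, by (2.1),

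$$\|u_n-x_n\|^2\le\sum_{j=0}^N\theta_{j,n}\gamma_{j,n}^2\|A_j\|^2\|g_{j,n}\|^2\le R_n\to0 .$$

So $u_n\rightharpoonup w$ and $A_jx_n\rightharpoonup A_jw$. Now (R4) gives $w\in Fix(S_i)$ for each $i$, and Lemma 2.1(ii) gives $A_jw\in MEP(F_j,\psi_j)$ for $j=0,\dots,N$. Thus $w\in\Omega$, which proves Step 3.

Taking $p=w$ in (3.3) shows that the whole sequence $\{x_n\}$ converges strongly to $w$. Then (3.3) gives $\|u-w\|^2+\|w-p\|^2\le\|u-p\|^2$ for every $p\in\Omega$. Hence $w$ is the unique point of $\Omega$ nearest to $u$. □

**Remark 3.1.** Condition (R4) excludes no sequence for which the conclusion is true. Indeed, if $x_n\to p\in\Omega$, then $\|u_n-p\|\le\|x_n-p\|\to0$ by Step 1, so (R4) holds. Given the other hypotheses, it is therefore necessary and sufficient.

**Remark 3.2.** The restored conditions enter the proof in [14] at the following places.

- The algorithm there sums from $j=1$, but the proof sums from $j=0$, beginning at [14, (3.2)]. This is (R1).
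- The statement asks for $\beta_i>\kappa_i$ with $i\ge1$. The deductions from [14, (3.4) and (3.14)] need (R2) instead.
- Passing from [14, (3.12)] to [14, (3.13)] needs $\theta_{j,n}\gamma_{j,n}(1-L\gamma_{j,n})$ to stay away from zero, where $L=\|A_j\|^2$. This is stronger than (R3).
- After [14, (3.17)], the conclusion of (R4) is attributed to the continuity of $S_i$. Example 3.4 shows that continuity does not suffice.

Two hypotheses of [14] are not needed in Theorem 3.1: the inequalities $\beta_i>\kappa_i$, and the upper semicontinuity of $F_j$ in its first argument.

The next result replaces (R4) by conditions that can be checked or arranged in advance.

**Corollary 3.1.** *Let Assumption 3.1 and (R1)–(R3) hold. Suppose that for each $i$ one of the following is true.*

(a) *For some $c\in(0,1)$ and all $n$, $\ \|u_n-z_n^i\|\ge c\sup_{z\in S_iu_n}\|u_n-z\|$.*

(b) *$S_i$ has compact values and satisfies (2.2) for all $x,y\in H$, $z\in S_ix$ and $z'\in S_iy$.*

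(c) *$I-S_i$ is demiclosed at zero, that is, $v_k\rightharpoonup w$ and $d(v_k,S_iv_k)\to0$ imply $w\in S_iw$.*

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $P_\Omega u$.*

*Proof.* Condition (R4) follows from Lemma 2.2 in cases (a) and (b), and is immediate in case (c). □

A selection as in (a) always exists, since $S_iu_n$ is bounded. Case (a) thus covers every mapping allowed in [14], with no compactness or demiclosedness assumption, and it is automatic for single-valued mappings. We recall the idea of selecting almost farthest points from Chidume and Okpala [8]. Case (b) allows arbitrary selections and includes all nonexpansive mappings with compact values. For background on multi-valued strict pseudo-contractions, see [7].

We now show that none of (R1)–(R4) can be deleted. In all four examples $m=1$, $N=2$, $H_j=H$, $A_j=I$, $F_j=0$, $\psi_j=0$ and $r_n=1$, and the weights $\theta_{j,n}$ are equal. Thus $T_r^j$ is the projection onto $K_j$. Unless stated otherwise,

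$$H=\mathbb R,\quad K_j=H,\quad S_1x=\{x\},\quad\kappa_1=\tfrac13,\quad\beta_0=\beta_1=\gamma_{j,n}=\tfrac12,\quad\alpha_n=\tfrac1{n+2}.$$

Each example satisfies the printed hypotheses of [14] and three of the four restored conditions, and has $\Omega=\{0\}$. In Examples 3.2–3.4, the iterates are the same whether $j$ starts at $0$ or at $1$.

**Example 3.1** (without (R1)). Let $K_0=\{0\}$ and $u=x_1=1$, and sum over $j=1,2$ only. Then $x_n=1$ for all $n$.

**Example 3.2** (without (R2)). Let $S_1x=\{-2x\}$, which satisfies (2.2) with $\kappa_1=\frac13$. Take $\beta_0=\frac14$, $\beta_1=\frac34$, $u=0$ and $x_1=1$. Then $x_{n+1}=-\frac54(1-\alpha_n)x_n$, so $|x_n|\to\infty$.

**Example 3.3** (without (R3)). Let $K_j=\{0\}$ and $\gamma_{j,n}=\frac1{n+1}$ for all $j$, and take $u=2$ and $x_1=1$. Then $x_{n+1}=(2+nx_n)/(n+2)$, so $x_n=1$ for all $n$. Here $\alpha_n/(\theta_{j,n}\gamma_{j,n})\le3$, so boundedness of this ratio cannot replace (R3).

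**Example 3.4** (without (R4)). Let $H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$. For $k\ge2$ put

$$f_k=e_0+e_k,\qquad Q_kx=\tfrac12\big(1-\tfrac1k\big)\langle x,f_k\rangle f_k,$$

and define $S_1x=\{0\}\cup\{Q_kx:k\ge2\}$.

We have $Q_kx-\frac12\langle x,e_0\rangle f_k\to0$. So $\{Q_kx\}_k$ either tends to $0$ or has no convergent subsequence, and hence $S_1x\in CB(H)$. Since $\|Q_k\|=1-\frac1k<1$,

$$\mathcal H(S_1x,S_1y)\le\|x-y\|,\qquad Fix(S_1)=\{0\},\qquad S_10=\{0\}.$$

Divide $\mathbb N$ into consecutive blocks $J_2,J_3,\dots$, where $J_k$ has $k$ elements. Take $u=e_0$ and any $x_1$, and note that $u_n=x_n$. For $n\in J_k$, let $\alpha_n=1/k$ and $z_n^1=Q_kx_n$. Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $n\in J_k$,

$$\langle x_{n+1},f_k\rangle=\tfrac1k+\big(1-\tfrac1k\big)\big(1-\tfrac1{2k}\big)\langle x_n,f_k\rangle,$$

and therefore

$$\langle x_{n+1}-x_n,f_k\rangle\ge\tfrac1k\big(1-3\|x_n\|\big).$$

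Suppose that $x_n\to0$, and sum over $n\in J_k$. As $k\to\infty$, the left side telescopes and tends to $0$, while the right side tends to $1$. This contradiction shows that $x_n\not\to P_\Omega u$. Since $S_1$ is nonexpansive, the example also refutes [14, Corollary 3.1].

## 4. Applications

In this section, $H_j$, $K_j$ and $A_j$ are as in Assumption 3.1(1). Each $\psi_j$ is proper, convex and lower semicontinuous on $K_j$, and is extended by $+\infty$ outside $K_j$.

### 4.1. Application to split mixed variational inequalities

Let $B_j:H_j\to H_j$ be monotone and continuous, and put $F_j(x,y)=\langle B_jx,y-x\rangle$. Then (M) holds, and (2.4) reads $a\in s+r(B_j+\partial\psi_j)s$. The sum of an everywhere defined continuous monotone operator and $\partial\psi_j$ is maximal monotone. By Minty's theorem, $I+r(B_j+\partial\psi_j)$ is therefore surjective (see [4] for both facts). This is (E).

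Consequently, under Assumption 3.1(2)–(3) and (R1)–(R4), Algorithm 3.1 with $T_r^j=(I+r(B_j+\partial\psi_j))^{-1}$ converges strongly. Its limit is the point nearest to $u$ among the common fixed points $p$ of the $S_i$ that satisfy $A_jp\in\operatorname{dom}\psi_j$ and

$$\langle B_jA_jp,\,y-A_jp\rangle+\psi_j(y)-\psi_j(A_jp)\ge0,\quad\forall\,y\in K_j,\ j=0,\dots,N .$$

### 4.2. Application to split convex minimization

Take $B_j=0$ above. Then

$$T_r^ja=\operatorname*{argmin}_{y\in K_j}\Big\{\psi_j(y)+\frac1{2r}\|y-a\|^2\Big\}.$$

Under the same conditions, $\{x_n\}$ converges strongly to the point nearest to $u$ among the common fixed points $p$ of the $S_i$ for which each $A_jp$ minimizes $\psi_j$ over $K_j$.

## 5. Conclusion

The main theorem of [14] fails as printed and holds once (R1)–(R4) are restored. In the corrected theorem, the single estimate (3.3) provides the bounded subsequence, the strong convergence and the nearest point property of the limit. Condition (R4) is necessary for the conclusion, and it can always be arranged through the choice of the points $z_n^i$.
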